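# A short convergence proof for dual norm based iterative regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the regularization theorem of Jung, Resmerita and Vese for an inexact proximal point method in the dual of a separable Banach space. The fidelity term is convex and nonnegative, and the tolerances satisfy $\sum k\varepsilon_k<\infty$. One telescoping sum controls both the residual and the norm of every iterate. It shows that the discrepancy principle terminates, and it bounds the stopped iterate independently of the noise level and of the discrepancy parameter. Under the original continuity assumptions, weak\* limits along which the stopping index is unbounded solve the equation. The a priori stopping rule follows from the same estimate. No result from the earlier analysis of the method is assumed.

**Key words:** proximal point method, iterative regularization, discrepancy principle, $\varepsilon$-duality mapping, ill-posed problem.

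## 1 Introduction

Proximal iterations regularize an ill-posed equation $Ku=y$ when they are stopped at a suitable time. To prove this, one has to show that the stopped iterates stay bounded and that their residuals vanish with the noise. Our purpose is to obtain both facts from one inequality, for the iteration based on the squared norm of a dual space.

Osher et al [11] analyzed Bregman iteration with a quadratic fidelity term. They observed that the Bregman distance to a solution decreases while the residual exceeds the noise level.

Iusem and Resmerita [8] introduced an inexact proximal point method for convex minimization in nonreflexive spaces, built on the $\varepsilon$-duality mapping of Gossez [6].

Jung, Resmerita and Vese [9] applied that method to noisy data with general convex fidelity terms. Their main result, [9, Proposition 3.2], is that the method becomes a regularization method when stopped by a discrepancy principle. This is the theorem we reprove. Theirs is the only earlier proof of it known to us.

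Several of our ingredients come from optimization. Weighting the objective gap by the iteration count goes back to Güler [7] and to Chen and Teboulle [3]. Yang and Toh [13] used this device for inexact Bregman steps in finite dimensions. Its formulation through a potential function is surveyed by Bansal and Gupta [2], and Yoon et al [14, Corollary 2] give such a formulation for exact Bregman steps with an arbitrary comparison point. As distance term we use Alber's functional [1], which is the Fenchel–Young gap of the squared norm. What we add is the observation that the resulting potential proves the whole inexact, noisy theorem at once, including the norm bound.

In Section 2 we describe the method and prove two elementary inequalities. For completeness, we also prove that the iterates exist and converge for a fixed objective. Section 3 contains the main result, whose proof consists of Lemma 2.1, Lemma 3.1 and the few lines after Theorem 3.2. One hypothesis of [9], unboundedness of the stopping index, must be read along the subsequence under consideration. That is how it is used in [9], and Remark 3.5 shows that the statement is false otherwise. Section 4 compares the proofs.

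## 2 Preliminaries

Let $X$ be a real Banach space and let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Write $h=\frac12\|\cdot\|^2$. For $\varepsilon\ge0$, the $\varepsilon$-duality mapping is

$$J_\varepsilon(u)=\Big\{\xi\in X^*:\ \tfrac12\|\xi\|^2-\langle\xi,u\rangle+\tfrac12\|u\|^2\le\varepsilon\Big\}.$$

Given positive numbers $\varepsilon_k$ and $\lambda_k$, the method of [8] is the following.

**Initialization.** Choose $u_0\in\operatorname{dom}g$ and $\xi_0\in J_{\varepsilon_0}(u_0)$.

**Iterative step.** For $k\ge0$, choose $u_{k+1}\in\operatorname{dom}g$ and $\xi_{k+1}\in J_{\varepsilon_{k+1}}(u_{k+1})$ with

$$\lambda_k(\xi_k-\xi_{k+1})\in\partial g(u_{k+1}).\tag{1}$$

In [8, 9], $u_{k+1}$ is also required to minimize a proximal functional approximately. We never use this requirement, and Proposition 2.2 shows that it holds automatically.

Set

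$$F_k(v)=\tfrac12\|\xi_k\|^2-\langle\xi_k,v\rangle+\tfrac12\|v\|^2 .$$

From $\langle\xi_k,v\rangle\le\|\xi_k\|\|v\|$ and the definition of $J_{\varepsilon_k}$,

$$F_k(v)\ge\tfrac12\big(\|\xi_k\|-\|v\|\big)^2\ge0,\qquad F_k(u_k)\le\varepsilon_k.\tag{2}$$

**Lemma 2.1.** *For all $k\ge0$ and $v\in\operatorname{dom}g$,*

$$\frac{g(u_{k+1})-g(v)}{\lambda_k}+F_{k+1}(v)\le F_k(v)+\varepsilon_{k+1},\tag{3}$$

$$\tfrac14\big(\|u_k\|-\|v\|\big)^2\le F_k(v)+\varepsilon_k.\tag{4}$$

**Proof:** The function $F_k-F_{k+1}$ is affine with slope $\xi_{k+1}-\xi_k$. Hence (1) gives

$$\frac{g(u_{k+1})-g(v)}{\lambda_k}\le\langle\xi_k-\xi_{k+1},u_{k+1}-v\rangle=F_k(v)-F_{k+1}(v)-F_k(u_{k+1})+F_{k+1}(u_{k+1}),\tag{5}$$

and (3) follows from (2). Again by (2),

$$\tfrac14\big(\|u_k\|-\|v\|\big)^2\le\tfrac12\big(\|u_k\|-\|\xi_k\|\big)^2+\tfrac12\big(\|\xi_k\|-\|v\|\big)^2\le\varepsilon_k+F_k(v).\qquad\square$$

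The next two results are due to Iusem and Resmerita and are quoted without proof in [9]. The estimates of Section 3 do not depend on them.

**Proposition 2.2.** *The iterative step can always be performed. Moreover, any resulting $u_{k+1}$ minimizes $g+\lambda_kD^{\varepsilon_k}(\cdot,u_k)$ up to the error $\lambda_k\varepsilon_{k+1}$, where*

$$D^{\varepsilon_k}(v,u_k)=h(v)-h(u_k)-\langle\xi_k,v-u_k\rangle+\varepsilon_k.$$

**Proof:** Existence is a case of the surjectivity results in [6, 10]. We give the standard direct argument (compare [12]), which uses two classical facts.

- *Ekeland's principle* [4]. Let $\Phi$ be proper, lower semicontinuous and bounded below on $X$, and let $\sigma>0$. Then some $u$ with $\Phi(u)\le\inf\Phi+1$ minimizes $\Phi+\sigma\|\cdot-u\|$.
- *The sum rule* [5]. If $f_1$ is proper, convex and lower semicontinuous, and $f_2$ is finite, convex and continuous, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$.

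Take $\Phi=g/\lambda_k+h-\langle\xi_k,\cdot\rangle$. Since $g$ has a continuous affine minorant, $\Phi$ is bounded below and $\{\Phi\le\inf\Phi+1\}$ lies in a ball $\{\|u\|\le R\}$. Choose $\sigma>0$ with $2\sigma R+\sigma^2/2\le\varepsilon_{k+1}$. The two facts provide $u$ with $\|u\|\le R$, together with $\zeta\in\partial h(u)$ and $e\in X^*$ with $\|e\|\le\sigma$, such that

$$\lambda_k(\xi_k-\zeta-e)\in\partial g(u).$$

Put $u_{k+1}=u$ and $\xi_{k+1}=\zeta+e$. As $\|\zeta\|=\|u\|$ and $\langle\zeta,u\rangle=\|u\|^2$,

$$F_{k+1}(u)\le\tfrac12(\|u\|+\sigma)^2-\|u\|^2+\sigma\|u\|+\tfrac12\|u\|^2=2\sigma\|u\|+\tfrac12\sigma^2\le\varepsilon_{k+1}.$$

Thus $\xi_{k+1}\in J_{\varepsilon_{k+1}}(u_{k+1})$.

For the second assertion, (5) and (2) give

$$g(u_{k+1})+\lambda_kF_k(u_{k+1})\le g(v)+\lambda_kF_k(v)+\lambda_k\varepsilon_{k+1},$$

and $F_k$ differs from $D^{\varepsilon_k}(\cdot,u_k)$ by a constant. $\square$

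**Theorem 2.3** ([8]; [9, Theorem 2.3]). *Suppose that $X$ is the dual of a separable Banach space, and that $g$ is weakly\* lower semicontinuous and has a minimizer $z$. If $\sum\varepsilon_k<\infty$ and $\Lambda=\sup\lambda_k<\infty$, then $\{u_k\}$ is bounded, $g(u_k)\to g(z)$, and every weak\* cluster point of $\{u_k\}$ minimizes $g$.*

**Proof:** Summing (3) with $v=z$ and applying (4), we get

$$\frac1\Lambda\sum_{j=1}^k\big(g(u_j)-g(z)\big)+\tfrac14\big(\|u_k\|-\|z\|\big)^2\le F_0(z)+2\sum_{j=0}^\infty\varepsilon_j .$$

All terms on the left are nonnegative, which proves the first two claims. The third follows by weak\* lower semicontinuity. $\square$

## 3 Application to ill-posed operator equations

Suppose that the equation $Ku=y$ has a solution $\tilde u$. The available data $y^\delta$, $\delta>0$, are compared with $y$ by a nonnegative similarity measure $S$:

$$S(y^\delta,y)\le r(\delta),\qquad r(\delta)>0,\qquad\lim_{\delta\to0}r(\delta)=0.\tag{6}$$

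Write $g^\delta(u)=S(y^\delta,Ku)$, so that $g^\delta(\tilde u)\le r(\delta)$. We keep the hypotheses of [9].

**Assumptions (A)**

- $X$ is the dual of a separable Banach space, $Y$ is a Banach space, and $K:X\to Y$ is bounded and linear.
- Each $g^\delta$ is convex and weakly\* lower semicontinuous.
- If a family $\{v_\delta\}_{\delta>0}\subset X$ satisfies $g^\delta(v_\delta)\to0$ as $\delta\to0$, then $\|Kv_\delta-y\|\to0$.

The last property also applies along a sequence $\delta_n\downarrow0$, since one may put $v_\delta=\tilde u$ for all other $\delta$.

We run the method with $g=g^\delta$ and a constant parameter $\lambda_k=\lambda$. The quantities $\lambda$, $\{\varepsilon_k\}$ and $\xi_0$ do not depend on $\delta$, and the dependence of $u_k$ on $\delta$ is not displayed. As in [9], we require

$$\sum_{k=1}^\infty k\varepsilon_k<\infty.\tag{7}$$

Then

$$M=F_0(\tilde u)+\sum_{j=0}^\infty(2j+1)\varepsilon_j$$

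is finite and independent of $\delta$.

**Lemma 3.1.** *In this setting, for all $\delta>0$ and $k\ge0$,*

$$\boxed{\ \frac k\lambda\big(g^\delta(u_k)-r(\delta)\big)+\frac14\big(\|u_k\|-\|\tilde u\|\big)^2\le M.\ }\tag{8}$$

**Proof:** Let $E_k=\frac k\lambda\big(g^\delta(u_k)-g^\delta(\tilde u)\big)+F_k(\tilde u)$. Add (3) at $v=\tilde u$ to $k$ times (3) at $v=u_k$. Since $F_{k+1}(u_k)\ge0$ and $F_k(u_k)\le\varepsilon_k$, this gives

$$E_{k+1}\le E_k+k\varepsilon_k+(k+1)\varepsilon_{k+1}.$$

As $E_0=F_0(\tilde u)$, summation yields $E_k+\varepsilon_k\le M$. Now use (4) at $v=\tilde u$ and $g^\delta(\tilde u)\le r(\delta)$. $\square$

**A posteriori strategy.** Fix $\tau>1$. The stopping index of [9] is

$$k_*(\delta)=\max\{k\ge0:\ g^\delta(u_k)\ge\tau r(\delta)\}.\tag{9}$$

If this set is empty, we put $k_*(\delta)=0$.

**Theorem 3.2** ([9, Proposition 3.2]). *Assume $K\tilde u=y$, (A), (6) and (7). Then $k_*(\delta)$ is finite for every $\delta>0$, and*

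$$k_*(\delta)\le\frac{\lambda M}{(\tau-1)r(\delta)},\qquad\|u_{k_*(\delta)}\|\le\|\tilde u\|+2\sqrt M.\tag{10}$$

*In particular, every sequence of noise levels tending to zero has a subsequence along which the stopped iterates converge weakly\*. If $\delta_n\to0$ and $u_{k_*(\delta_n)}\to u$ weakly\*, then $Ku=y$ provided that*

*i) $\{k_*(\delta_n)\}_n$ is unbounded;*

*ii) $Ku_{k_*(\delta_n)}\to Ku$ weakly in $Y$.*

**Proof:** If $g^\delta(u_k)\ge\tau r(\delta)$, or if $k=0$, then both terms on the left of (8) are nonnegative. Each is therefore at most $M$, which proves finiteness and (10). Bounded sequences in the dual of a separable space have weakly\* convergent subsequences.

By i), we may pass to a subsequence with $\delta_n\downarrow0$ and $1\le k_n:=k_*(\delta_n)\to\infty$. Then (8) gives

$$0\le g^{\delta_n}(u_{k_n})\le r(\delta_n)+\frac{\lambda M}{k_n}\longrightarrow0.\tag{11}$$

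Hence $Ku_{k_n}\to y$ by (A), and ii) yields $Ku=y$. $\square$

**A priori strategy.** Now choose the index in advance so that, for some $c>0$,

$$\lim_{\delta\to0}k(\delta)=\infty,\qquad k(\delta)r(\delta)\le c.\tag{12}$$

This covers the rule $k(\delta)\sim1/r(\delta)$ of [9]. Since $g^\delta\ge0$, the first term of (8) is at least $-c/\lambda$, so the second is at most $M+c/\lambda$. Moreover, (11) and the sentence after it apply with $k_n=k(\delta_n)$. We have proved the following.

**Proposition 3.3** ([9, Proposition 3.3]). *Assume $K\tilde u=y$, (A), (6), (7) and (12). Then*

$$\|u_{k(\delta)}\|\le\|\tilde u\|+2\sqrt{M+c/\lambda},$$

*so weakly\* convergent subsequences exist as $\delta\to0$. If $\delta_n\to0$, $u_{k(\delta_n)}\to u$ weakly\* and $Ku_{k(\delta_n)}\to Ku$ weakly, then $Ku=y$.*

**Remark 3.4.** Condition i) can be dropped if one returns the next iterate $u_{k_*+1}$. By (10), $(k_*+1)r(\delta)$ stays bounded as $\delta\to0$, so (8) bounds $\|u_{k_*+1}\|$ as in the a priori case. The inequality $g^\delta(u_{k_*+1})<\tau r(\delta)$ then replaces (11).

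**Remark 3.5.** In [9], condition i) is worded as unboundedness of the whole family $\{k_*(\delta)\}_{\delta>0}$, although the proof uses it along the chosen subsequence. Unboundedness of the whole family does not control every subsequence, as the following example shows.

Take $X=Y=\ell^1$ with unit vectors $e_m$. Let $Ke_m=e_m/m$, $S(a,b)=\|a-b\|_1$, $y^\delta=y=e_1$ and $r(\delta)=\delta$. Assumptions (A) hold, and $K$ maps weakly\* convergent sequences to norm convergent ones. Let $\lambda=1$, $\tau=2$ and $\varepsilon_k=3/(k+1)^3$. Since

$$\partial g^\delta(e_1)=\{\eta\in\ell^\infty:|\eta_m|\le1/m\text{ for all }m\},$$

an admissible run is $u_0=\xi_0=0$ and $u_k=\xi_k=e_1$ for $k\ge1$. It has $k_*=0$ and $u_{k_*}=0$.

For $n\ge2$ and $m=(n+1)^3$, change only the $n$-th pair of this run to

$$u_n=e_1+e_m/m,\qquad\xi_n=e_1-e_m/m.$$

The new run is admissible, because $e_m/m\in\partial g^\delta(u_n)$, $-e_m/m\in\partial g^\delta(e_1)$ and $F_n(u_n)=\frac1m+\frac3{2m^2}\le\varepsilon_n$. As $g^\delta(u_n)=m^{-2}$, it has $k_*=n$ at the noise level $\delta_n=1/(2m^2)$.

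Use the modified runs at the levels $\delta_n$ and the first run at all other levels. Then $k_*(\delta)$ is unbounded as $\delta\to0$. Yet along the other levels the stopped iterates equal $0$, which is not a solution.

## 4 Comparison with earlier proofs

The proof in [9] starts from two inequalities imported from [8], one for residuals and one for inexact Bregman distances. It then takes six steps:

1. sum the distance inequality;
2. iterate the residual inequality and sum the result a second time;
3. combine the two sums to bound $k_*$;
4. insert this bound into the first sum to bound a Bregman distance;
5. deduce a bound on $\|\xi_{k_*}\|$ from a quadratic inequality;
6. deduce a bound on $\|u_{k_*}\|$ from another quadratic inequality.

The expression $F_k$ appears there only in step 5, as a lower bound for the Bregman distance. We use it from the start. The two imported inequalities are then replaced by (3), which is the subgradient inequality for $g$ combined with (2). Steps 1–3 become one telescoping sum, and steps 5 and 6 become the one-line inequality (4).

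Step 4 disappears. The discrepancy principle makes the first term of (8) nonnegative, so the norm is bounded without any knowledge of $k_*$. As a result, the norm bound in (10) does not depend on $\tau$, whereas the bound obtained in [9] grows without limit as $\tau\downarrow1$.

The optimization results in [3, 7, 13, 14] bound objective values and do not contain Theorem 3.2. The closest inexact result, [13, Theorem 3.1], uses the same two test points as Lemma 3.1. It assumes a bounded feasible set in finite dimensions, compares with an exact minimizer, and discards the final distance term. Here $\tilde u$ need not minimize $g^\delta$, and the retained distance term is what gives stability.

## 5 Conclusion

Under the hypotheses of [9], with condition i) read along the subsequence considered, both regularization results of that paper follow from estimate (8). The estimate uses only the subgradient inequality and the definition of $J_\varepsilon$. The weak\* topology and the continuity assumptions on $K$ and $S$ enter only in the final passage to the limit.

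## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 15–50, 1996.

[2] N. Bansal and A. Gupta, *Potential-function proofs for first-order methods*, arXiv:1712.04581.

[3] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3, 538–543, 1993.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47, 324–353, 1974.

[5] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, SIAM, 1999.

[6] J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. 34, 371–395, 1971.

[7] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29, 403–419, 1991.

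[8] A. N. Iusem and E. Resmerita, *A proximal point method in nonreflexive Banach spaces*, Set-Valued Var. Anal. 18, 109–120, 2010.

[9] M. Jung, E. Resmerita and L. A. Vese, *Dual norm based iterative methods for image restoration*, UCLA CAM Report 09-88, 2009.

[10] M. Marques Alves and B. F. Svaiter, *On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces*, arXiv:0805.4609.

[11] S. Osher, M. Burger, D. Goldfarb, J. Xu and W. Yin, *An iterative regularization method for total variation-based image restoration*, Multiscale Model. Simul. 4, 460–489, 2005.

[12] A. Răşcanu, *On the maximal monotonicity of subdifferential operators*, arXiv:1910.03847.

[13] L. Yang and K.-C. Toh, *Bregman proximal point algorithm revisited: a new inexact version and its inertial variant*, arXiv:2105.10370.

[14] T. Yoon, J. J. Suh, E. D. H. Nguyen, B. Ying and S. Ma, *Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization*, arXiv:2606.26077, 2026.
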